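# The Price of a Proximal Term: Oracle Complexity of Composite Convex Optimization under Generalized Smoothness of at Most Linear Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a known convex term $h$ to an $L$-smooth convex function $f$ does not change the worst-case order of oracle complexity. We determine what happens when instead $\|\nabla^2f\|\le\psi(\|\nabla f\|)$ on $\mathbb R^d$, where $\psi$ is nondecreasing and $\psi(s)/s$ is nonincreasing. Provided the allowed initial gap is at least four times the accuracy $\varepsilon$, we find the dimension-free complexity up to absolute constants. It is the complexity of a smooth problem plus one explicit term. The upper bound is deterministic, and the lower bound covers randomized algorithms.

For $(L_0,L_1)$ smoothness, let $\ell$ bound $\|\nabla f\|$ at a solution within distance $R$, and put $L=L_0+L_1\ell$. The complexity is $\Theta(1+R\sqrt{L/\varepsilon})$ for all $\varepsilon\le L/L_1^2$, with no bound on $L_1R$, the initial gap or the Lipschitz constant of $h$. Methods that query only feasible points cannot always attain this order. In other regimes, one half-space constraint that is inactive at the solution increases the complexity polynomially.

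## 1 Introduction

Generalized smoothness lets curvature grow with the gradient. Zhang et al. (2020) introduced the condition $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$, and Li et al. (2023) allowed general growth functions. Accelerated methods for convex objectives were developed by Gorbunov et al. (2025), Vankov et al. (2025) and Tyurin (2025). For unconstrained problems, Rudomanov et al. (2026) prove randomized lower bounds involving $L_1$, and Lobanov (2026) obtains the upper bound $O(1+R\sqrt{L_0/\varepsilon}+L_1R)$. Under ordinary smoothness, acceleration extends to composite objectives $f+h$ at no cost (Tseng, 2008; Nesterov, 2013). Under $(L_0,L_1)$ smoothness, Tyurin et al. (2026, Table 33) record a composite bound with the expected leading term and an additive term that grows with the initial gap.

Miao et al. (2026) use the composite problem as their running example, case C1. It asks whether the complexity has order $R\sqrt{(L_0+L_1\ell)/\varepsilon}$ when $\ell$ bounds the subgradients of $h$ everywhere (the strong regime) or only at an optimizer (the weak regime). They obtain this order in the strong regime when $L_1R$ is bounded. The unrestricted upper bound and the randomized lower bound are left open.

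The underlying difficulty is cancellation. In a smooth problem, high curvature comes with a large gradient, which yields progress. In a composite problem, $h$ can cancel the gradient while the curvature remains. We determine the exact cost of this cancellation.

**Table 1.** Bounds under $(L_0,L_1)$ smoothness, with $a=L_1R$, $L=L_0+L_1\ell$ and initial gap $\Delta$.

| Source | Setting | Order of the upper bound |
|---|---|---|
| Lobanov (2026) | $h=0$ | $1+R\sqrt{L_0/\varepsilon}+a$ |
| Miao et al. (2026) | strong | $1+e^{a/2}R\sqrt{L/\varepsilon}$ |
| Recorded by Tyurin et al. (2026) | weak | $R\sqrt{L/\varepsilon}+(1+a)\big[1+\log\big(1+(1+a)\sqrt{\Delta/(L_0R^2)}\big)\big]$ |
| Corollary 2 | both | $1+R\sqrt{L/\varepsilon}+a$ |

There are three contributions.

**(i) A minimax formula for composite problems.** For every modulus of at most linear growth, Theorem 1 gives the complexity jointly in the radius, the accuracy, the initial gap, the gradient at the solution and the Lipschitz constant of $h$. It confirms the order proposed in C1, in both regimes, whenever $\varepsilon\le L/L_1^2$.

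**(ii) Polynomial separations from smooth minimization.** For $\psi(s)=L_0+L_1s^{2/3}$ and $L_0\le\varepsilon/R^2$, one inactive linear constraint changes the complexity from order $\varepsilon^{-1/5}$ to $\varepsilon^{-1/4}$. Under $(L_0,L_1)$ smoothness with a bounded initial gap, it can change $a^{2/3}$ to $a/\sqrt{\ln a}$.

**(iii) A lower bound for feasible methods.** At accuracy $L_0/L_1^2$, with $\ell=0$ and no gap bound, methods confined to the feasible set need $\Omega(a\sqrt{\ln a})$ calls. Unrestricted methods need only $O(a)$.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem class and oracle

A *modulus* is a continuous nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ for which $\psi(s)/s$ is nonincreasing. Every modulus is subadditive and satisfies
$$\psi(cs)\le c\psi(s)\quad(c\ge1),\qquad c\psi(s)\le\psi(cs)\quad(0\le c\le1).\tag{1}$$

Fix $R>0$, $\Delta\in(0,\infty]$, $\ell\ge0$ with $\psi(\ell)>0$, and $G\in[\ell,\infty]$. An instance consists of $F=f+h$ on some $\mathbb R^d$ and a starting point $x_0$, subject to three conditions.

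- $f$ is convex and $C^2$, and $\|\nabla^2f\|\le\psi(\|\nabla f\|)$ on all of $\mathbb R^d$.
- $h$ is proper, closed and convex. If $G<\infty$, it is $G$-Lipschitz.
- Some minimizer $x^*$ of $F$, with value $F^*$, satisfies $\|x_0-x^*\|\le R$, $\|\nabla f(x^*)\|\le\ell$ and $F(x_0)-F^*\le\Delta$.

The strong regime is $G=\ell$, and the weak regime is $G=\infty$. In the weak regime we bound the subgradient $-\nabla f(x^*)\in\partial h(x^*)$ that certifies optimality. Miao et al. mention a weak-regime obstruction without stating its hypotheses. No such obstruction occurs under the hypotheses above.

An algorithm knows the parameters and $h$. Each oracle call returns $f$ and $\nabla f$ at an arbitrary point. Let $\mathsf N$ be the least number of calls with which a randomized algorithm achieves $F(x)-F^*\le\varepsilon$ with probability at least $1/2$ on every instance. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

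### 2.2 Main results

Define the shifted modulus and two lengths:
$$\bar\psi(s)=\psi(\ell+s),\qquad r(s)=\frac{s}{\bar\psi(s)},\qquad m(s)=\int_0^s\frac{d\sigma}{\bar\psi(\sigma)}.$$
The function $\bar\psi$ is a modulus, and $r$ is nondecreasing. The function $m$ is concave, increasing and unbounded, and $r(s)\le m(s)\le s/\psi(\ell)$.

Let $s_\varepsilon$ solve $s\,m(s)=\varepsilon$. Put
$$V(w)=w\,m^{-1}(w),\qquad j(w,v)=\frac{w^2\bar\psi(v/w)}{v},\qquad I(w)=\int_\varepsilon^{\min\{\Delta,V(w)\}}j(w,v)\,\frac{dv}{v},$$
with $I(w)=0$ if the upper limit is below $\varepsilon$. Finally, set
$$S=\inf_{w>0}\Big\{\frac{R^2}{w^2}+I(w)\Big\},\qquad P=\min\Big\{\frac{R^2}{m(s_\varepsilon)^2},\;R\sqrt{\frac{\bar\psi(\min\{G,s_\varepsilon\})}{\varepsilon}}\Big\},$$
and $K=1+S+P$.

**Theorem 1 (minimax complexity).** *If $\Delta\ge4\varepsilon$, then $1+\mathsf N\asymp K$, and a deterministic algorithm attains the upper bound. If $h$ is available only through its values and proximal maps, then $O(\Lambda K)$ calls of each kind suffice, where $\Lambda^2=\sup_{0<s\le s_\varepsilon}m(s)/r(s)$.*

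Section 5 shows that $1+S$ is the complexity of smooth minimization with modulus $\bar\psi$. Thus $P$ is the price of the proximal term.

**Corollary 2 (case C1).** *Let $\psi(s)=L_0+L_1s$, $L=L_0+L_1\ell>0$ and $\Delta\in[4\varepsilon,\infty]$. For every $G\in[\ell,\infty]$ and $\varepsilon\le L/L_1^2$,*
$$1+\mathsf N\asymp1+R\sqrt{L/\varepsilon}.$$
*For every $\varepsilon>0$, it suffices to use $O(1+R\sqrt{L/\varepsilon}+L_1R)$ value, gradient and proximal calls.*

**Corollary 3 (separations).**

*(a) Let $\psi(s)=L_0+L_1s^\rho$ with $0<\rho<1$, and let $\Delta\ge4\varepsilon$. Put $X=L_1R^{2-\rho}\varepsilon^{\rho-1}$. With constants depending on $\rho$,*
$$1+\mathsf N\asymp1+X^{2/(4-\rho)}+R\sqrt{\frac{\psi(\ell)+L_1\min\{G,(L_1\varepsilon)^{1/(2-\rho)}\}^\rho}{\varepsilon}}.$$
*If $\ell=0$ and $0<L_0\le\varepsilon/R^2$, this has order $1+X^{2/(4-\rho)}$ for $G=0$ and $1+X^{1/(2-\rho)}$ for $G=\infty$.*

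*(b) Let $\psi(s)=L_0+L_1s$, $\ell=0$, $a=L_1R\ge2$, $\varepsilon=aL_0/L_1^2$ and $\Delta=4\varepsilon$. Then $1+\mathsf N\asymp a^{2/3}$ for $G=0$, and $1+\mathsf N\asymp a/\sqrt{\ln a}$ for $G=\infty$.*

When $\ell=0$ and $G=\infty$, our hard instances take $h$ to be the indicator of a half-space whose interior contains $x^*$.

**Theorem 4 (feasible methods).** *Let $\psi(s)=L_0+L_1s$ with $L_0,L_1>0$. Take $\ell=0$, $G=\Delta=\infty$ and $\varepsilon=L_0/L_1^2$. For sufficiently large $a=L_1R$, every randomized algorithm that queries $f$ only in $\operatorname{dom}h$ needs $\Omega(a\sqrt{\ln a})$ calls.*

### 2.3 Basic estimates

For the analysis, write
$$\tilde f(x)=f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle,\qquad \tilde h=F-F^*-\tilde f.$$
Both functions are convex, nonnegative and zero at $x^*$. Moreover, $\|\nabla^2\tilde f\|\le\bar\psi(\|\nabla\tilde f\|)$.

**Lemma 5.** *The function $m(\|\nabla\tilde f\|)$ is 1-Lipschitz, and the following hold.*

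*(a) If $\|\nabla\tilde f(y)\|\le s$ and $\|u-y\|\le c\,r(s)$, then $\|\nabla\tilde f(u)\|\le e^cs$.*

*(b) If $\|\nabla\tilde f(y)\|=s$, then $\langle\nabla\tilde f(y),y-x^*\rangle\ge s\,m(s)/2$ and $\tilde f(y)\ge s\,r(s)/4$.*

*Proof.* Along a unit-speed line, $\|\nabla\tilde f\|$ changes at rate at most $\bar\psi(\|\nabla\tilde f\|)$. This gives the Lipschitz claim. Part (a) follows from
$$m(e^cs)-m(s)=\int_s^{e^cs}r(\sigma)\,\frac{d\sigma}{\sigma}\ge c\,r(s).$$

For (b), assume $s>0$ and let $u=x^*+m(s)\nabla\tilde f(y)/s$. Convexity of $m^{-1}$ gives $\tilde f(u)\le\int_0^{m(s)}m^{-1}\le s\,m(s)/2$. Convexity of $\tilde f$ gives $\tilde f(u)\ge s\,m(s)-\langle\nabla\tilde f(y),y-x^*\rangle$, which proves the first inequality. By (a), a gradient step of length $r(s)/3$ decreases $\tilde f$ by at least $s\,r(s)/4$, which proves the second. ∎

**Lemma 6.** *$I$ is nondecreasing in $w$, and $S$ and $P$ are nonincreasing in $\varepsilon$. If $\Delta\ge2\varepsilon$, halving $\varepsilon$ multiplies each of $S$ and $P$ by at most 4. Also, $1+P\ge R\sqrt{\psi(\ell)/\varepsilon}$.*

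*Proof.* The function $j(w,v)=w/r(v/w)$ is nondecreasing in $w$ and nonincreasing in $v$, and $j(w,v/2)\le2j(w,v)$. Together with the monotonicity of $\bar\psi(s)/(s\,m(s))$, this gives the first claims.

We have $V(w/2)\le V(w)/4$. Hence either $I_{\varepsilon/2}(w/2)=0$, or $V(w)\ge2\varepsilon$ and $I_{\varepsilon/2}(w/2)\le3I_\varepsilon(w)$. This proves the bound for $S$. For $P$, use $s_{\varepsilon/2}\ge s_\varepsilon/2$. The last claim follows from $m(s_\varepsilon)^2\le\varepsilon/\psi(\ell)$. ∎

## 3 Methodology for the Upper Bound

The method first reaches a coarse accuracy using points that may be infeasible. If necessary, an ordinary accelerated proximal method then finishes. The first stage is the main step.

**Proposition 7.** *Suppose $s_\eta\ge3\ell$ and $\Delta\ge2\eta$. Then $O(K(\eta))$ calls produce a point $x$ with*
$$F(x)-F^*\le46\eta,\qquad\|x-x^*\|\le4R+m(s_\eta).$$
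*With only value and proximal access to $h$, the count is multiplied by $\sqrt{m(s_\eta)/r(s_\eta)}$.*

Throughout its proof, $I,S,P,K$ are evaluated at accuracy $\eta$. Set
$$W=R/\sqrt{2K},\qquad w=W/900.$$
Since $R^2/W^2>S$ and $I$ is nondecreasing, $I(W)\le S$. Sections 3.1 and 3.2 treat the case $w\ge m(s_\eta)$. Section 3.3 treats the other case.

### 3.1 Limiting cancellation

**Exact penalization.** We use the classical exact-penalty construction. If $G>\Gamma:=17s_\eta$, replace $h$ by
$$h^\Gamma(x)=\min_u\{h(u)+\Gamma\|x-u\|\}.$$
Since $\Gamma>\ell$, this function is finite and $\Gamma$-Lipschitz. The replacement preserves $x^*$ and $F^*$ and does not increase the initial gap.

If $p\in\partial h^\Gamma(u)$ and $\|p\|<\Gamma$, then $h^\Gamma(u)=h(u)$. Indeed, a minimizer $u'$ in the definition of $h^\Gamma(u)$ satisfies
$$h(u')\ge h^\Gamma(u')\ge h(u')+(\Gamma-\|p\|)\|u-u'\|,$$
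so $u'=u$.

Put $\lambda=1$ when this replacement is allowed. With only proximal access, omit the replacement and put $\lambda=\sqrt{m(s_\eta)/r(s_\eta)}$.

**Smoothing.** Let $s=\min\{G,s_\eta\}$ and $M=16\bar\psi(s)$. Then $\ell^2/M\le\eta$. Using the Moreau envelope, define
$$Q(y)=f(y)+\min_u\{h(u)+\tfrac M2\|u-y\|^2\}.$$
For a given $y$, let $u$ be the minimizer and set
$$p=M(y-u)\in\partial h(u),\qquad a=\nabla\tilde f(y),\qquad b=p+\nabla f(x^*),\qquad g=\nabla Q(y)=a+b.$$
We have $\langle b,u-x^*\rangle\ge\tilde h(u)$ and $\langle b,p\rangle\ge(\|b\|^2-\ell^2)/2$. Lemma 5 therefore gives
$$\langle g,y-x^*\rangle+\frac\eta2\ \ge\ \max\Big\{\tilde f(y),\frac{\|a\|m(\|a\|)}2\Big\}+\tilde h(u)+\frac{\|b\|^2}{2M}.\tag{2}$$
Since $Q\ge F^*-\ell^2/(2M)$ and $Q(x^*)\le F^*$, we also have
$$-\eta/2\le Q(y)-F^*\le\langle g,y-x^*\rangle.\tag{3}$$

### 3.2 Margin acceleration

Algorithm 1 maintains a point $x$ that decreases the objective and a point $z$ that takes perceptron-type steps. Its momentum parameter is doubled or halved, an idea related to the line-search-free acceleration of Carmon et al. (2022).

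---
**Algorithm 1. Margin acceleration**

Initialize $x=z=x_0$ and $\theta=1$. Repeat the following steps.

1. Set $y=(1-\theta)x+\theta z$ and $g=\nabla Q(y)$. Record the proximal point $u$ of $y$. Stop if $g=0$.
2. Set $c=\langle g,y-z\rangle$ and $D=w\|g\|+\max\{c,0\}$.
3. Replace $z$ by the projection of $z-w^2g/D$ onto the ball $B(x_0,R)$.
4. Let $\hat x$ be whichever of $y$ and $y-30\theta w\,g/\|g\|$ has the smaller value of $Q$.
5. If $Q(\hat x)\le Q(x)-\theta D/2$, the step *succeeds*: set $x\leftarrow\hat x$ and $\theta\leftarrow\min\{1,2\theta\}$. Otherwise it *fails*: set $\theta\leftarrow\theta/2$.

Return the recorded point with the smallest original objective value.

---

Call a step *far* if $\langle g,z-x^*\rangle>5D$, and *near* otherwise. At a near step,
$$\langle g,y-x^*\rangle\le6D.\tag{4}$$
A near step with $D\le\eta$ is *terminal*. These labels are used only in the analysis.

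**A terminal step gives a solution.** At a terminal step, the right side of (2) is at most $7\eta$. Hence $\|a\|\le14s_\eta$. Also $\|g\|\le\eta/w\le s_\eta$, so $\|p\|\le16s_\eta<\Gamma$. The penalized and original objectives therefore agree at $u$.

Since $\|p\|\le G$ as well, we get $\|p\|\le16s$ and $\|u-y\|\le r(s_\eta)$. Lemma 5(a) then gives $\tilde f(u)\le\tilde f(y)+39\eta$. Thus $F(u)-F^*\le46\eta$.

All points $x$ and $y$ remain within $R+30w$ of $x_0$. Nonexpansiveness of the proximal map gives $\|u-x^*\|\le\|y-x^*\|+\ell/M\le4R$ for every recorded point. It remains to bound the length $T$ of an initial run with no terminal step.

**Distance accounting.** A far step decreases $\|z-x^*\|^2$ by at least $9w^2$. At a near step, $D>\eta$, and (3) gives $\langle g,z-x^*\rangle\ge-\eta/2-\max\{c,0\}$. The squared distance therefore increases by at most $3w^2$. The number of far steps satisfies
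$$n_{\rm far}\le(R^2/w^2+3T)/12.\tag{5}$$

**Value accounting.** Let $E=Q(x)-F^*+3\eta/2\ge\eta$, and let $E^+$ be its value after a step. By (3), (4) and the acceptance test, every near step has $E^+\le8D$. Every near success therefore satisfies
$$E\ge(1+\theta/16)E^+.\tag{6}$$

**Near failures occur only at bounded values.** For $\theta\le1/2$, convexity gives
$$Q(y)\le Q(x)-\frac{\theta c}{1-\theta}.\tag{7}$$
Hence a step with $c>w\|g\|$ succeeds. For $\theta=1$ we have $c=0$.

A near step that fails or has $\theta=1$ thus satisfies $D\le2w\|g\|\le4w\mu$, where $\mu=\max\{\|a\|,\|b\|\}$. By (2) and (4),
$$\|a\|m(\|a\|)+\|b\|^2/M\le14D\le56w\mu.$$
If $\mu=\|a\|$, then $m(\mu)\le56w$. If $\mu=\|b\|$, then $m(\mu)\le m(s)+\mu/\bar\psi(s)\le897w$. In either case,
$$E^+\le8D\le V(W).\tag{8}$$

**Near failures require large momentum.** For $v\ge\eta$, define
$$\sigma(v)=\frac vw+34\lambda s\sqrt{\frac v\eta},\qquad\vartheta(v)=\min\Big\{\frac12,\frac{v}{3600w^2\bar\psi(\sigma(v))}\Big\}.$$
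The function $\vartheta$ is nondecreasing, and $\vartheta(8v)\le8\vartheta(v)$.

At a near step, $\|a\|\le\|g\|+\|b\|\le\sigma(D)$. If the current $h$ is $17s_\eta$-Lipschitz, this follows from $\|b\|\le34s$. Otherwise $s=s_\eta$, and (2) gives $\|b\|\le\sqrt{14MD}\le15\lambda s\sqrt{D/\eta}$.

Suppose a near failure has $\theta\le\vartheta(D)$. The trial step has length at most $r(\sigma(D))$. By Lemma 5(a), $\nabla Q$ is $20\bar\psi(\sigma(D))$-Lipschitz along it. Also $-c\le5D+\eta/2\le6D$. Using (7) and $D\le2w\|g\|$,
$$Q(\hat x)\le Q(x)+12\theta D-15\theta D+9000\,\bar\psi(\sigma(D))\,\theta^2w^2\le Q(x)-\theta D/2.$$
This contradicts failure. Every near failure therefore has $\theta>\vartheta(D)$.

**Counting the steps.** Call a near success *productive* if $E^+\le V(W)$ and $\theta\ge\vartheta(E^+)/16$. By (8), every near success at $\theta=1$ is productive.

Match each success at $\theta<1$ with the latest preceding failure at $2\theta$. These pairs are disjoint. If both steps of a pair are near, the success is productive, by (8), the preceding paragraph and the monotonicity of $E$. Unmatched failures have distinct values of $\theta$. Hence
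$$T\le2n_{\rm far}+2n_{\rm prod}+1+\log_2(1/\vartheta(\eta)).\tag{9}$$

Let $U=\min\{\Delta,V(W)\}\ge2\eta$. Productive steps have $E^+\in[\eta,2U]$. By (6), only $O(1/\vartheta(v))$ of them have $E^+\in[v,2v)$. For $v\le2V(W)$ we have $j(W,v)\ge1/2$, so (1) gives
$$\frac1{\vartheta(v)}\lesssim j(W,v)+\frac{\lambda w^2\bar\psi(s)}{\sqrt{v\eta}}.$$
Sum over $v=2^i\eta\le2U$ and combine (5) with (9):
$$T\lesssim\frac{R^2}{w^2}+I(W)+\frac{\lambda w^2\bar\psi(s)}\eta.$$

Because $w\ge m(s_\eta)$, the first entry in the definition of $P$ exceeds $K$. Thus $P=R\sqrt{\bar\psi(s)/\eta}$, and $T\lesssim\lambda K$. Running the algorithm for a sufficiently large multiple of $\lambda K$ steps proves Proposition 7 in this case.

### 3.3 The remaining case

If $w<m(s_\eta)$, then $R^2/m(s_\eta)^2\lesssim K$. Reset $w=m(s_\eta)/9$ and put $s'=m^{-1}(6w)$. Since $m(\ell)\le2r(\ell)$,
$$m(3\ell)\ge m(\ell)+r(\ell)\ln3\ge\tfrac32m(\ell),$$
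so $s'\ge\ell$.

Run $\lfloor R^2/w^2\rfloor+1$ steps of
$$x^+=\operatorname{prox}_{\beta h}(x-\beta\nabla f(x)),\qquad\beta=\frac{w}{\|\nabla f(x)\|+s'},$$
and return the best point. Write $x^+=x-\beta(a+b)$, with $a=\nabla\tilde f(x)$ and $b\in\partial\tilde h(x^+)$. Then $\beta\|a\|\le w$, and the decrease of $\|x-x^*\|^2$ equals
$$2\beta\langle a,x-x^*\rangle+2\beta\langle b,x^+-x^*\rangle+\beta^2\|b\|^2-\beta^2\|a\|^2.$$
In particular, all squared distances are at most $2R^2+w^2$.

At some step the decrease is less than $w^2$. The three nonnegative terms then sum to less than $2w^2$. If $\|a\|\ge s'$, then $\beta\|a\|\ge w/3$, and Lemma 5(b) makes the first term at least $2w^2$. So $\|a\|<s'$, and
$$\tilde f(x)+\tilde h(x^+)\le w^2/\beta\le3ws',\qquad\|x^+-x\|\le3w.$$
On the segment $[x,x^+]$ we have $\|\nabla\tilde f\|\le m^{-1}(9w)=s_\eta$. Therefore $F(x^+)-F^*\le6ws_\eta\le\eta$. This completes the proof of Proposition 7. ∎

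### 3.4 From coarse accuracy to the target

Put $\delta=\ell/\psi(\ell)$ and $\eta_0=3\ell\,m(3\ell)\le9\ell\delta$. If $\varepsilon\ge46\eta_0$, apply Proposition 7 with $\eta=\varepsilon/46$ and use Lemma 6.

**Warm start.** Otherwise, let $L'=C\psi(\ell)$ for a large absolute constant $C$. If $R\le\delta/\sqrt C$, keep $x_0$ and set $R'=R$.

If $R>\delta/\sqrt C$, replace $x_0$ by the output of Proposition 7 at $\eta_0$, skipping this step when $\Delta<2\eta_0$. This costs $O(K(\varepsilon))$ calls in either access model, since $m(3\ell)/r(3\ell)\le4$. The resulting point has gap at most $414\ell\delta$ and distance at most $R'=4R+3\delta\lesssim R$ from $x^*$.

**Final acceleration.** Set $z_0=x_0$ and $\theta_0=\min\{1,\delta/(\sqrt C R')\}$. Define $\theta_{k+1}>0$ by $(1-\theta_{k+1})/\theta_{k+1}^2=1/\theta_k^2$, and iterate
$$\begin{aligned}y_k&=(1-\theta_k)x_k+\theta_kz_k,\\ z_{k+1}&=\operatorname{prox}_{h/(\theta_kL')}\big(z_k-\nabla f(y_k)/(\theta_kL')\big),\\ x_{k+1}&=(1-\theta_k)x_k+\theta_kz_{k+1}.\end{aligned}$$
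Whenever $\|\nabla^2f\|\le L'$ on $[y_k,x_{k+1}]$, the standard one-step inequality (Tseng, 2008) states that
$$\frac{F(x_{k+1})-F^*}{\theta_k^2}+\frac{L'}2\|z_{k+1}-x^*\|^2\le\frac{1-\theta_k}{\theta_k^2}\big(F(x_k)-F^*\big)+\frac{L'}2\|z_k-x^*\|^2.$$
The first term on the right is omitted if $\theta_k=1$. At $k=0$, the right side is at most $415L'R'^2$.

We verify the curvature condition by induction. The earlier inequalities place $x_k$ and $z_k$ within $29R'$ of $x^*$. They also bound the gap by $415\ell\delta$, except possibly at $k=0$ when $\|x_0-x^*\|\le\delta$. In either case, Lemma 5 gives
$$\|\nabla\tilde f\|\le C'\ell,\qquad\|\nabla^2f\|\le C'\psi(\ell)\qquad\text{on }B(x_k,\delta),$$
with $C'$ independent of $C$. Now $\|y_k-x_k\|\le58\delta/\sqrt C$, and nonexpansiveness gives $\|x_{k+1}-y_k\|\le58\delta/\sqrt C+C'\delta/C$. For large $C$, the segment lies in this ball and the induction closes.

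Since $\theta_k\le2/(k+2)$, this stage takes $O(1+R\sqrt{\psi(\ell)/\varepsilon})=O(K)$ calls. The upper bounds in Theorem 1 follow. ∎

## 4 Hard Instances

Smoothed maxima (Guzmán and Nemirovski, 2015) and randomly embedded chains (Woodworth and Srebro, 2016; Carmon et al., 2020) are standard lower-bound tools. Rudomanov et al. (2026) use a robust chain under $(L_0,L_1)$ smoothness. We build a chain for any modulus and then add a coordinate along which $h$ cancels the gradient.

Call a function of $x\in\mathbb R^N$, and possibly of a scalar $t$, a *chain with tolerance $\tau>0$* if the following holds for every $k$. On the set where $|x_i|<\tau$ for all $i\ge k$, the function does not depend on $x_{k+1},\dots,x_N$.

### 4.1 A nested chain

**Lemma 8.** *Let $\chi$ be a modulus with $\chi(0)>0$, and define $r,m$ from $\chi$. Suppose $\gamma_1>\dots>\gamma_N>0$ and $W>0$ satisfy*
$$r(\gamma_1)\le\frac W4,\qquad m(\gamma_1)+r(\gamma_1)\ln(1+N)\le2W,\qquad\gamma_{k+1}\le\gamma_k\Big(1-\frac{2r(\gamma_k)}W\Big).$$
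*There is a nonnegative convex $C^\infty$ chain $q$, with tolerance $\tau\le W/8$, such that:*

- *$\|\nabla q\|\le\gamma_1$ and $\|\nabla^2q\|\le48\chi(\|\nabla q\|)$;*
- *$q(x)\ge\gamma_N(x_N+W)$ everywhere;*
- *$q(x)=\gamma_1(x_1+W)$ if all $|x_i|<\tau$;*
- *$q(-3W,\dots,-3W)=0$.*

**Scalar transitions.** Let
$$\kappa_k(\sigma)=\min\{\chi(\sigma),\ \chi(\gamma_k)(\sigma/\gamma_k+1/N)\}.$$
On $[0,\gamma_k]$ this is at least $\sigma/r(\gamma_k)$. Solve $\omega''=\kappa_k(\omega')$ as the slope rises from $0$ to $\gamma_k$. Extend and translate the solution so that it equals $0$ on the left and $\gamma_ku$ on the right.

The transition has length less than $m(\gamma_k)+r(\gamma_k)\ln(1+N)$. It ends at
$$\gamma_k^{-1}\int_0^{\gamma_k}\frac{\sigma\,d\sigma}{\kappa_k(\sigma)}\in(0,r(\gamma_k)).$$
Convolution with a sufficiently narrow even mollifier gives a convex $C^\infty$ function $\omega_k$ with
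$$\omega_k''\le2\kappa_k(\omega_k'),\qquad\omega_k(u)=0\ \ (u\le-2W),\qquad\omega_k(u)=\gamma_ku\ \ (u\ge r(\gamma_k)).$$

**Nesting.** Set $q_{N+1}=0$ and
$$q_k=q_{k+1}+\omega_k(x_k+W-q_{k+1}/\gamma_k),\qquad q=q_1.$$
Then $q_k\ge\max\{q_{k+1},\gamma_k(x_k+W)\}$. Take $\tau=r(\gamma_N)/2$. If $|x_i|<\tau$ for all $i\ge k$, backward induction shows that the argument of $\omega_k$ is at least $r(\gamma_k)$. Hence $q_k=\gamma_k(x_k+W)$. This proves the chain property and the claims about values.

**Curvature.** Write
$$\pi_k=\omega_k'/\gamma_k,\qquad A_k=\prod_{i<k}(1-\pi_i),\qquad B_k=A_k\gamma_k,\qquad d_k=\nabla q_{k+1}/\gamma_k.$$
Differentiation gives $\nabla q_k=\pi_k\gamma_ke_k+(1-\pi_k)\nabla q_{k+1}$. Hence $\|\nabla q_k\|\le\gamma_k$, $\|d_k\|\le1$, and
$$\nabla^2q=\sum_kA_k\omega_k''(e_k-d_k)(e_k-d_k)^\top\succeq0.$$

Let $g=\|\nabla q\|$. Its coordinates give $\pi_kB_k\le g$ and $(1-\pi_k)B_k\|d_k\|\le g$. Thus $B_k\|d_k\|\le2g$, and (1) gives $A_k\omega_k''\le2\chi(g)$. Therefore
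$$\|\nabla^2q\|\le4\chi(g)+4\sum_kA_k\chi(\gamma_k)\Big(\pi_k+\frac1N\Big)\|d_k\|^2.$$

The sum has three parts.

1. The terms containing $1/N$ total at most $2\chi(g)$, because $A_k\chi(\gamma_k)\|d_k\|^2\le\chi(B_k\|d_k\|)$.
2. The indices with $B_k\le g$ form a tail $k\ge k_0$. Since $A_k\pi_k=A_k-A_{k+1}$, their remaining terms total at most $A_{k_0}\chi(\gamma_{k_0})\le\chi(g)$.
3. If $B_k>g>0$, the remaining term is at most $4g\chi(g)\pi_k/B_k$. For consecutive such indices, $\pi_k/B_k\le1/B_{k+1}-1/B_k$. For the last one, $\pi_k/B_k\le1/g$. These terms total at most $8\chi(g)$. If $g=0$, they vanish.

Altogether, $\|\nabla^2q\|\le48\chi(g)$. ∎

**A constant-modulus chain.** Let $1\le N\le MW^2/(16\nu)$. Apply Lemma 8 with $\chi\equiv M$ and $\gamma_k=(4\nu/W)(1-(k-1)/(2N))$. Its hypotheses hold because $r(\gamma_1)=m(\gamma_1)\le W/(4N)$. The resulting chain $p$ satisfies
$$\|\nabla^2p\|\le48M,\quad\|\nabla p\|\le\frac{4\nu}W,\quad p(0)=4\nu,\quad p(x)>\frac{7\nu}4\ \text{ if }|x_N|<\tau.\tag{10}$$
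Also $p(x)\le9\nu/2$ if all $|x_i|<\tau$.

### 4.2 Random embedding

**Lemma 9.** *Let $\varphi(x,t)\ge0$ be a convex, Lipschitz, $C^2$ chain on $\mathbb R^N\times\mathbb R$ with*
$$\|\nabla^2\varphi\|\le100\bar\psi(\|\nabla\varphi\|),\qquad0\le\partial_t\varphi\le G,\qquad\varphi(0)\le\Delta.$$
*Suppose $\varphi(x,0)>\varepsilon$ whenever $|x_N|<\tau$. Suppose also that $\varphi$ vanishes at a point of norm at most $R/600$ with $t>0$. Then $\mathsf N\ge N$.*

*If $G=\infty$ and the chain property holds only for $t\ge0$, the bound still holds for algorithms that query only in $\operatorname{dom}h$.*

**Excluding distant queries.** Let $U\in\mathbb R^{d\times N}$ have uniformly random orthonormal columns $u_i$. For $\xi=(x,t)\in\mathbb R^{d+1}$, put $\varphi_U(\xi)=\varphi(U^\top x,t)$.

Let $\gamma$ be twice a Lipschitz constant of $\varphi$. Fix a smooth convex function $\zeta$ that equals $0$ on $(-\infty,-1]$ and the identity on $[1,\infty)$. Define
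$$\hat\varphi=\varphi_U+T\,\zeta\Big(\frac{\gamma\|\xi\|-\varphi_U}T-2\Big).$$
This function is convex and at least $\varphi_U$. It equals $\varphi_U$ for $\|\xi\|\le T/\gamma$. Outside a ball whose radius is independent of $U$ and $d$, it equals $\gamma\|\xi\|-2T\ge T$.

Write $\pi=\zeta'$. Convexity gives $\langle\nabla\varphi_U,\xi\rangle\ge-\varphi(0)$, so
$$\nabla^2\hat\varphi=(1-\pi)\nabla^2\varphi_U+O(\gamma^2/T),\qquad\|\nabla\hat\varphi\|^2\ge(1-\pi)^2\|\nabla\varphi_U\|^2-2\gamma^2\varphi(0)/T.$$
For large $T$, (1) and the continuity and positivity of $\bar\psi$ yield $\|\nabla^2\hat\varphi\|\le200\bar\psi(\|\nabla\hat\varphi\|)$.

**The composite instance.** Add one more coordinate $t'$. Take $x_0=0$ and
$$f=\hat\varphi(\xi/600)+\tfrac\ell2t',\qquad h=\tfrac G2\max\{-t,0\}-\tfrac\ell2t'.$$
For $G=\infty$, the first term of $h$ is the indicator of $\{t\ge0\}$. By (1),
$$\|\nabla^2f\|\le\tfrac13\bar\psi(\|\nabla_\xi f\|)\le\psi(\|\nabla f\|),$$
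since $\|\nabla f\|\ge(\ell+\|\nabla_\xi f\|)/3$. The other class conditions follow from the hypotheses. Moreover, $F^*=0$ and $F\ge\varphi(U^\top x/600,0)$.

**Hiding the directions.** Fix the random seed of an algorithm that makes $N-1$ calls, and regard its output as query $N$. Simulate the algorithm as follows. Answer distant queries by the radial formula. Answer any other query $k$ by replacing $\varphi$ with $\varphi(x_1,\dots,x_k,0,\dots,0,t)$.

Simulated query $k$ depends only on $u_1,\dots,u_{k-1}$. If it is not distant, its squared inner product with each $u_i$, $i\ge k$, has expectation tending to zero as $d\to\infty$, uniformly over algorithms. For large $d$, Markov's inequality and a union bound show that all these inner products are below $600\tau$ in absolute value with probability at least $3/4$.

On that event the simulated and real runs agree, and the output has $F>\varepsilon$. Averaging over seeds gives a fixed $U$ on which the algorithm succeeds with probability at most $1/4$. ∎

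Replacing $R$ by $R/C$ decreases $S$ and $P$ by at most a factor $C^2$. It therefore suffices to construct chains with a zero at distance $O(R)$.

### 4.3 The lower bound in Theorem 1

**The smooth term.** Let $S'=S(2\varepsilon)\ge S/4$. We may assume that $S'$ exceeds a large absolute constant. Choose $W$ with $R^2/W^2=S'/2$, and put $\bar\gamma=\min\{\Delta,V(W)\}/W$. By the definition of $S'$,
$$W\int_{2\varepsilon/W}^{\bar\gamma}\frac{d\gamma}{\gamma\,r(\gamma)}\ge\frac{S'}2.\tag{11}$$

Let $H=4\ln S'$, and let $\gamma_1$ be the largest $\gamma\le\bar\gamma$ with $r(\gamma)\le W/H$. The range above $\gamma_1$ contributes at most $H^2m(\bar\gamma)/W\le H^2\le S'/4$ to (11).

Define $\gamma_{k+1}=\gamma_k(1-2r(\gamma_k)/W)$. Each interval $[\gamma_{k+1},\gamma_k]$ contributes at most 4. Hence $\gamma_N\ge2\varepsilon/W$ for $N=\lfloor S'/16\rfloor$.

Lemma 8 applies with $\chi=\bar\psi$. The function $\varphi(x,t)=q(x)$ has initial value at most $\Delta$, exceeds $\varepsilon$ when $|x_N|<\tau$, and vanishes at distance $O(R)$. Lemma 9 gives $1+\mathsf N\gtrsim S$.

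**The price term.** Assume $P\ge1$. Put
$$s=\min\{G,s_\varepsilon\},\qquad M=\bar\psi(s),\qquad W=4R/\sqrt P,\qquad N=\lfloor P\rfloor.$$
The definition of $P$ gives $W\ge4m(s_\varepsilon)$ and $N\le MW^2/(16\varepsilon)$. Let $p$ be the chain (10) with $\nu=\varepsilon$. Then $\|\nabla p\|\le s_\varepsilon$.

The solution of $\Omega''=4\bar\psi(s_\varepsilon\Omega')/s_\varepsilon^2$ passes from slope 0 to slope 1 over an interval of length $\varepsilon/4$. Translation and mollification give a smooth convex function $\Omega$ with
$$\Omega(u)=0\ \ (u\le\varepsilon/8),\qquad\Omega'(u)=1\ \ (u\ge\varepsilon/2),\qquad\Omega''\le8\bar\psi(s_\varepsilon\Omega')/s_\varepsilon^2.$$
Define
$$\varphi(x,t)=\Omega(p(x)+st).$$

Let $n=\|(\nabla p,s)\|$, so that $s\le n\le\sqrt2s_\varepsilon$ and $\|\nabla\varphi\|=\Omega'n$. By (1),
$$\|\nabla^2\varphi\|\le48\Omega'\bar\psi(s)+\Omega''n^2\le64\bar\psi(\Omega'n).$$
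Thus the derivative in $t$ pays for the curvature in $x$, while $h$ prevents the algorithm from gaining by a decrease of $t$.

The function $\varphi$ is a chain with $\varphi(0)\le4\varepsilon$. When $|x_N|<\tau$, we have $\varphi(x,0)\ge p(x)-\varepsilon/2>\varepsilon$. It vanishes at $x=(-3W,\dots,-3W)$ for small $t>0$, and $3W\sqrt N\le12R$. Lemma 9 gives $1+\mathsf N\gtrsim P$. This completes the proof of Theorem 1. ∎

### 4.4 Feasible methods: proof of Theorem 4

**Construction.** Rescale so that $L_0=L_1=\varepsilon=1$. For $k=1,\dots,n$, let $p_k$ be the chain (10) on its own block of variables, with
$$M=1,\qquad\nu=4k,\qquad W=16n,\qquad N_k=\lfloor4n^2/k\rfloor.$$
Each $p_k$ is 1-Lipschitz.

The scalar construction of Section 4.1, applied to $\omega''=\omega'+2^{-k}$ with final slope $16^k$, gives a smooth convex $\omega_k$ with
$$\omega_k''\le2(\omega_k'+2^{-k}),\qquad\omega_k(u)=0\ \ (u\le-3.5k),\qquad\omega_k(u)=16^ku\ \ (u\ge1).$$
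Here the transition length is $\ln(1+32^k)<3.5k$. Set $\varphi_0=0$ and
$$\varphi_k=\varphi_{k-1}+\omega_k(t+p_k-4k-16^{-k}\varphi_{k-1}),\qquad\varphi=\varphi_n.$$

**Curvature.** Let $A_k=\prod_{i>k}(1-16^{-i}\omega_i')$. Differentiation gives
$$\partial_t\varphi=\sum_kA_k\omega_k',\qquad\nabla^2\varphi=\sum_kA_k\big(\omega_k''v_kv_k^\top+\omega_k'\nabla^2p_k\big),$$
where $v_k=(\nabla p_k,1)-16^{-k}\nabla\varphi_{k-1}$ has norm at most 2. Hence $\varphi$ is convex and Lipschitz, and $\|\nabla^2\varphi\|\le56(1+\|\nabla\varphi\|)$.

**Chain property on $t\ge0$.** Order the blocks as $n,n-1,\dots,1$, and use the smallest of their tolerances. Suppose the last coordinate of block $k$ and all coordinates of the later blocks are within tolerance.

We claim that $\varphi_k=16^k(t+p_k-4k)$. By (10) and induction, the argument of $\omega_k$ exceeds
$$t+3k-\frac{t+14(k-1)}{16}>1,$$
which proves the claim. Since $p_k$ is a chain, $\varphi$ is a chain on $t\ge0$.

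When the final coordinate is within tolerance, $\varphi(x,0)\ge48$. Also, $\varphi$ vanishes when all $x_i=-3W$ and $t=1/2$. The chain has length $N\asymp n^2\ln n$, and this zero has norm of order $n^2\sqrt{\ln n}$. Choose $n$ as large as the radius allows. Lemma 9 then gives the lower bound $\Omega(a\sqrt{\ln a})$. ∎

## 5 Explicit Rates

The computations use the following alternative, valid for every $w>0$:
$$w\le2m(s_\varepsilon)\qquad\text{or}\qquad I(w)\ge j(w,\varepsilon)/2.\tag{12}$$
Indeed, if the first inequality fails, then $V(w)\ge4\varepsilon$, so the integral covers $[\varepsilon,2\varepsilon]$.

For $G=0$, (12) gives $P\lesssim S$. Applying Theorem 1 to the modulus $\bar\psi$ with $\ell=G=0$ therefore identifies $1+S$ as the complexity of smooth minimization.

**Proof of Corollary 2.** Here $m(s)=L_1^{-1}\ln(1+L_1s/L)$ and $V(w)\le Lw^2e^{L_1w}$. Suppose $\varepsilon\le L/L_1^2$. Then $s_\varepsilon\le2L/L_1$, so $P\le R\sqrt{3L/\varepsilon}$ and $\Lambda^2\le3$. Moreover,
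$$I(w)\le\frac{Lw^2}\varepsilon+L_1w\ln_+\frac{V(w)}\varepsilon\le\frac{Lw^2}\varepsilon+L_1w\Big(L_1w+2w\sqrt{\frac L\varepsilon}\Big)\le\frac{4Lw^2}\varepsilon.$$
Thus $S\le4R\sqrt{L/\varepsilon}$. Lemma 6 supplies the matching lower bound on $K$. For larger $\varepsilon$, run the method at accuracy $L/L_1^2$. ∎

**Proof of Corollary 3(a).** Constants in this paragraph depend on $\rho$. We have $\bar\psi(s)\asymp\psi(\ell)+L_1s^\rho$ and $m\asymp r$. Solving $s_\varepsilon^2\asymp\varepsilon\bar\psi(s_\varepsilon)$ gives
$$\bar\psi(s_\varepsilon)\asymp\psi(\ell)+L_1(L_1\varepsilon)^{\rho/(2-\rho)}.$$
Since $R^2/m(s_\varepsilon)^2\asymp R^2\bar\psi(s_\varepsilon)/\varepsilon$, the second entry of $P$ determines the order of $1+P$.

Direct integration gives $I(w)\lesssim j(w,\varepsilon)$. Conversely, (12) gives $j(w,\varepsilon)\lesssim1+I(w)$, because $j(2m(s_\varepsilon),\varepsilon)\lesssim1$. Minimizing over $w$ yields
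$$1+S\asymp1+R\sqrt{\psi(\ell)/\varepsilon}+X^{2/(4-\rho)}.\qquad∎$$

**Proof of Corollary 3(b).** Here $L_1m(s_\varepsilon)\asymp\ln a$ and $j(w,\varepsilon)=(L_1w)^2/a+L_1w$. The bound $I(w)\le j(w,\varepsilon)\ln4$ and (12) give $1+S\asymp a^{2/3}$. For $G=0$, we have $P\le\sqrt a$. For $G=\infty$,
$$P\asymp\min\{a^2/\ln^2a,\ a/\sqrt{\ln a}\}\asymp a/\sqrt{\ln a}.\qquad∎$$

## 6 Conclusion

For global smoothness moduli of at most linear growth, a proximal term costs an explicit additive amount, governed by the curvature $\psi(\ell+\min\{G,s_\varepsilon\})$. Under $(L_0,L_1)$ smoothness and $\varepsilon\le L/L_1^2$, this gives the order proposed in case C1 in both subgradient regimes. Elsewhere, one inactive constraint can change the polynomial order. We do not treat moduli of superlinear growth or smoothness assumed only on the feasible set, and we do not prove that the feasible-query bound of Theorem 4 is tight.

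## AI Use Statement

An AI system developed the proofs and wrote this paper. The proofs have not been independently refereed or formally verified.
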